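\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\sig}{\operatorname{sig}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Hcl}{H_{\mathrm{cl}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}

\title{Unstable directions of clustered states on the circle\\ with exponential interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ points on a circle, each pair of which attract through the function $e^{\beta t}/\beta$ of their inner product $t$, with $\beta>0$. This is the basic model of self-attention in the plane. On the basis of numerical experiments, \citet{crmb} ask whether the Hessian at a critical configuration with $m$ clusters always has at least $m-1$ positive eigenvalues.

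The answer is no. For every $k\geq 2$ and every $\beta\geq Bk^2$, with $B$ an absolute constant, we construct (for a suitable $n$) a critical configuration with $4k$ clusters and exactly $2k$ positive eigenvalues.

How far can the count drop? Only by a constant factor: we prove that there are always at least $cm-1$ positive eigenvalues, where $c>0$ depends on neither $\beta$, $n$ nor the cluster sizes. The general bound known before was one positive eigenvalue. The best value of $c$ is therefore positive and at most $1/2$; we do not determine it.
\end{abstract}

\section{Introduction}

This paper answers a question from the last section of ``\emph{Synchronization on circles and spheres with nonlinear interactions}'' by \citet{crmb}. It concerns the critical points of the following function of $n$ angles:
\begin{align}
f(\theta_1,\ldots,\theta_n)=\frac12\sum_{i=1}^n\sum_{j=1}^n K(\theta_i-\theta_j), && K(\theta)=e^{\beta(\cos\theta-1)}, && \beta>0. \tag{P}\label{eq:P}
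\end{align}
Up to a positive factor, this is their energy for the circle, the complete graph with unit weights and the interaction $\varphi_\beta(t)=e^{\beta t}/\beta$. Gradient ascent on $f$ is the model of self-attention of \citet{glpr}, in which the points are tokens and time is depth.

The flow synchronizes from almost every initialization \citep{pry}. In simulations it first lingers near saddle points at which the tokens form several groups. To describe that phase, one would like to know how many directions lead out of such a saddle.

\subsection*{Via signatures}

Let $X=(\theta_1,\ldots,\theta_n)$ be a critical configuration of $f$. Its \emph{clusters} are the distinct values of the $\theta_i$ modulo $2\pi$, and $m$ denotes their number. The \emph{size} of a cluster is the number of points it holds, and a cluster of size one is a \emph{singleton}. The \emph{signature} $\sig(X)$ counts the positive eigenvalues of the Hessian of $f$ at $X$, with multiplicity. It does not depend on the Riemannian metric, so it counts unstable directions for normalized and unnormalized self-attention alike.

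\citet[\S6]{crmb} ask whether
\begin{equation}\label{eq:question}
\sig(X)\geq m-1 \qquad\text{for every critical configuration } X.
\end{equation}
Their experiments support this, and so does the work of \citet{cohn} on logarithmic interactions. They also note that \eqref{eq:question} would follow if the Hessian were always positive definite, modulo rotation, on the motions that keep each cluster together.

\subsection*{An obstruction, a positive answer and what remains open}

Our first result shows that \eqref{eq:question} fails, asymptotically by a factor of at least two. The stronger statement about motions of whole clusters therefore fails too.

\begin{theorem}[Signature $m/2$]\label{thm:half}
There is an absolute constant $B$ with the following property. For every integer $k\geq2$ and every $\beta\geq Bk^2$, there are an integer $2\leq Q\leq e^{5\beta/k^2}$ and a critical configuration $X$ of \eqref{eq:P} with $n=k(Q+3)$ such that
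\begin{enumerate}
\item $X$ has $m=4k$ clusters, namely $k$ of size $Q$ and $3k$ singletons,
\item $\sig(X)=2k$, and
\item the kernel of the Hessian at $X$ consists only of global rotations.
\end{enumerate}
\end{theorem}

For $\beta=Bk^2$, the cluster sizes are bounded by an absolute constant while the deficit in \eqref{eq:question} grows linearly with $n$. The idea, developed in Section~\ref{sec:half}, is that a large cluster interacts with its nearest neighbor on each side much more strongly than with a point just behind that neighbor. The construction uses very unequal sizes, which may be why experiments did not reveal it. Still, the effect appears at moderate parameters.

\begin{proposition}[An explicit example]\label{prop:example}
For $\beta=16$ and $n=606$, problem \eqref{eq:P} has a critical configuration with nine clusters and signature six.
\end{proposition}

One may now suspect that more elaborate constructions give many clusters with hardly any unstable directions. The next theorem, proved in Section~\ref{sec:linear}, rules this out.

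\begin{theorem}[Linear lower bound]\label{thm:linear}
There is an absolute constant $c>0$ such that, for all $\beta>0$ and $n\geq1$, every critical configuration $X$ of \eqref{eq:P} with $m$ clusters satisfies $\sig(X)\geq cm-1$.
\end{theorem}

To our knowledge, the best bound available for all critical configurations was $\sig(X)\geq1$ for $m\geq2$, which is how \citet{pry} prove synchronization. Together, Theorems~\ref{thm:half} and~\ref{thm:linear} show that \eqref{eq:question} has the right order of growth and the wrong constant. Our proof gives a very small $c$, and we do not know whether $1/2$ is the truth.

\section{Further related work}

On spheres of dimension at least two, \citet{markdahl} show that all non-synchronized equilibria are unstable for a class of interactions that includes $\varphi_\beta$. On the circle, \citet{glpr} treat $\beta\lesssim1/n$ and $\beta\gtrsim n^2$, \citet{crmb} treat $0<\beta\leq1$, and \citet{pry} treat all $\beta\geq-0.16$. Each of these arguments looks for one unstable direction. We borrow from two of them. Cutting the circle at wide gaps (Lemma~\ref{lem:tests}(b)) comes from \citet{glpr}, and Lemma~\ref{lem:sparse} is a localized version of the integration by parts argument of \citet{pry}.

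The slow passage near clustered states is analyzed by \citet{gkpr} and \citet{bruno}. \citet{alvarez} study critical points and their Hessians when a perceptron potential is added to the energy. The Hessian of \eqref{eq:P} is a Laplacian with weights of both signs. \citet{bronski} bound the inertia of such matrices through the components of the positive and negative subgraphs, and our count in Section~\ref{sec:half} is in that spirit.

Clusters are critical points of a mixture of von Mises densities. For Gaussian mixtures with means in an interval of radius $R\geq1$, complex analysis bounds the number of modes by $O(R^2)$ \citep{dytso,pw}, and this order is attained \citep{kk}. The same quadratic scale governs Lemma~\ref{lem:crowded}. There we must also allow arbitrarily large masses just outside the interval. The proof uses two classical Fourier arguments, due to \citet{esseen} and \citet{ingham}.

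\section{Tools and criticality conditions}

The natural unit of length is $\sigma=\beta^{-1/2}$. Distances are measured along the circle. The letters $c,C$ denote positive absolute constants that may change from line to line. We have
\begin{align}\label{eq:Kder}
K'(\theta)=-\beta\sin\theta\,K(\theta), && K''(\theta)=\beta(\beta\sin^2\theta-\cos\theta)K(\theta)\geq-\beta K(\theta).
\end{align}

We identify a cluster with its position $x$ and write $q_x$ for its size. Let $\mu$ be the measure with mass $q_x$ at each cluster $x$, and let $U=K*\mu=\sum_xq_xK(\cdot-x)$ be its \emph{potential}. Then $X$ is critical if and only if $U'$ vanishes at every cluster. The Hessian is the quadratic form
\begin{equation}\label{eq:hess}
H(\alpha)=\sum_{i<j}K''(\theta_i-\theta_j)(\alpha_i-\alpha_j)^2=\sum_iU''(\theta_i)\alpha_i^2+G(u),
\end{equation}
where $u_x=\sum_{i:\theta_i=x}\alpha_i$ and
\begin{align*}
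G(u)=-\sum_{x,y}K''(x-y)u_xu_y=\sum_{\ell\in\mathbb Z}\ell^2\hat K_\ell|\hat u(\ell)|^2, && \hat u(\ell)=\sum_xu_xe^{-\ii\ell x}.
\end{align*}
The Fourier coefficients of $K$ are $\hat K_\ell=e^{-\beta}I_{|\ell|}(\beta)>0$, with $I_\ell$ the modified Bessel function. If $\hat u(1)=\cdots=\hat u(m)=0$ then $u=0$ (Vandermonde), so $G$ is positive definite. On vectors $\alpha$ that are constant on each cluster, $H$ equals
\[
\Hcl(u)=G(u)+\sum_x\frac{U''(x)}{q_x}u_x^2 .
\]

\begin{lemma}\label{lem:kernel}
Let $0\leq D\leq d\leq\pi$.
\begin{itemize}
\item[(a)] $K(d)\leq K(D)e^{-\beta(d-D)^2/5}$, and $\sigma|K'(d)|+\sigma^2|K''(d)|\leq2(1+\beta d^2)K(d)$.
\item[(b)] If $d>\sigma$ then $K''(d)>0$.
\item[(c)] Let $\beta\geq4$, let $\nu$ be a finite positive measure and let $V=K*\nu$. If $V''(x)\leq\beta V(x)/8$, then $\nu([x-2\sigma,x+2\sigma])\geq V(x)/4$.
\end{itemize}
\end{lemma}

\begin{proof}
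(a) Use \eqref{eq:Kder} and $\cos D-\cos d=2\sin\frac{d+D}2\sin\frac{d-D}2\geq2\sin^2\frac{d-D}2\geq\frac{2}{\pi^2}(d-D)^2$.

(b) This is clear for $d\geq\pi/2$. Otherwise $\beta\sin^2d>(\sin d)^2/d^2\geq\cos d$.

(c) We have $\beta\sin^2d\geq3/2$ for $2\sigma\leq d\leq2\pi/3$, and $-\cos d\geq1/2$ for $d\geq2\pi/3$. Hence $K''(d)\geq\beta K(d)/2$ for $d\geq2\sigma$. If a fraction $p$ of $V(x)$ comes from $[x-2\sigma,x+2\sigma]$, then $-p+(1-p)/2\leq1/8$, so $p\geq1/4$. Conclude with $K\leq1$.
\end{proof}

A \emph{gap} is an arc between consecutive clusters. It is \emph{wide} if it is longer than $\sigma$.

\begin{lemma}\label{lem:tests}
Let $X$ be critical.
\begin{itemize}
\item[(a)] If $\Hcl$ is positive definite on the vectors supported on a set $S$ of clusters, then $\sig(X)\geq|S|$. This applies in particular if $U''\geq0$ on $S$.
\item[(b)] If $X$ has $g$ wide gaps, then $\sig(X)\geq g-1$.
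\item[(c)] Assume $U''<0$ at every cluster of size at least two. Suppose that a $p$-dimensional space of vectors $\alpha$, constant on each cluster, contains the constant vectors, and that $H<0$ on all its other vectors. Then $H$ has at least $n-m+p-1$ negative eigenvalues, and $\sig(X)\leq m-p$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from the min-max principle and the definiteness of $G$.

For (b), assume $g\geq2$. The wide gaps split the points into $g$ groups, and points of different groups are more than $\sigma$ apart. If $\alpha$ is constant on each group but not constant, the first expression in \eqref{eq:hess} is positive by Lemma~\ref{lem:kernel}(b).

For (c), we split the Hessian as in \citet[App.~D]{crmb}. The vectors $\alpha$ with $u=0$ form a space of dimension $n-m$. By \eqref{eq:hess}, $H$ is negative definite on that space, which is $H$-orthogonal to the vectors that are constant on each cluster. This gives the negative eigenvalues. Rotation contributes a zero eigenvalue.
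\end{proof}

\section{A linear number of unstable directions: Theorem~\ref{thm:linear}}\label{sec:linear}

The source of instability depends on how densely the clusters are packed. Where they are dense, $U'$ has many zeros. This makes the negative part of $U''$ extremely small, so that $G$ dominates in \eqref{eq:hess}. Where they are sparse, we find a single unstable cluster or a wide gap nearby. The density may vary a great deal around the circle, so we assemble these local directions with a covering argument.

In the three lemmas below, $X$ is critical and all constants are absolute. The first handles configurations that are dense on the scale of the whole circle.

\begin{lemma}\label{lem:global}
There is $C_1\geq1$ such that $m\geq C_1(1+\beta)$ implies $\sig(X)\geq m/8$.
\end{lemma}

\begin{proof}
Let $M=\lfloor m/2\rfloor$, $N=\lfloor M/4\rfloor$ and $r=M/\beta$. Both $M$ and $r$ are large when $C_1$ is large. With $z=e^{\ii\theta}$ and $p_\ell=\frac1n\int e^{-\ii\ell t}\dd\mu(t)$, write
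\[
\tfrac1nU'(\theta)=V(z)=\sum_{\ell}\ii\ell\hat K_\ell\,p_\ell z^\ell .
\]
The function $V$ is holomorphic on $\mathbb C\setminus\{0\}$, and \eqref{eq:Kder} gives $|V|\leq\beta re^{\beta r}=Me^M$ on the circles $|z|=r^{\pm1}$. Let $P$ be the monic polynomial whose roots are $2M$ of the points $e^{\ii x}$, with $x$ a cluster. Then $z^MV/P$ is holomorphic on $\mathbb C\setminus\{0\}$. We have $|z^M/P|\leq(4/r)^M$ for $|z|=r^{\pm1}$, and $|P/z^M|\leq(9/2)^M$ for $1/2\leq|z|\leq2$. By the maximum principle,
\[
|V(z)|\leq\varepsilon:=M(18e/r)^M\qquad\text{for }1/2\leq|z|\leq2 .
\]
Cauchy's estimate then gives $|U''|\leq2n\varepsilon$ on the circle.

For $1\leq\ell\leq2N$, the first term of the Bessel series gives
\[
\hat K_\ell\geq e^{-\beta}(\beta/2)^\ell/\ell!\geq\gamma:=e^{-M}(2r)^{-M/2}.
\]
Hence $|p_\ell|\leq\varepsilon/\gamma$ for $1\leq|\ell|\leq2N$. Also, $M\varepsilon/\gamma\leq M^2(C/\sqrt r)^M\leq1/10$ if $C_1$ is large.

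Let $\alpha(\theta)=\sum_{1\leq|\ell|\leq N}a_\ell e^{\ii\ell\theta}$ be real with $\sum|a_\ell|^2=1$, and put $\alpha_i=\alpha(\theta_i)$. Then $\alpha_i^2\leq2N$ and $\hat u(\ell)/n=\sum_{\ell'}a_{\ell'}p_{\ell-\ell'}$. Since $p_0=1$, the vector $(\hat u(\ell)/n)_{1\leq|\ell|\leq N}$ is within Euclidean distance $2N\varepsilon/\gamma\leq1/2$ of $(a_\ell)$. Therefore $H(\alpha)\geq n^2(\gamma/4-4N\varepsilon)>0$. It follows that $\sig(X)\geq2N\geq m/8$.
\end{proof}

Call a cluster $x$ \emph{soft} if $U''(x)\geq-0.95\,\beta q_x$. Equivalently, the diagonal entry of $\Hcl$ at $x$ is at least $\beta/20$. The next lemma is proved in Appendix~\ref{app:sparse}.

\begin{lemma}\label{lem:sparse}
There are $R_0$ and $\beta_0\geq4$ such that, if $\beta\geq\beta_0$, every cluster lies within distance $R_0\sigma$ of a soft cluster or of an endpoint of a wide gap.
\end{lemma}

This yields about one direction per unit of length, which is not enough on crowded arcs. For those we use the following, proved in Appendix~\ref{app:crowded}.

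\begin{lemma}\label{lem:crowded}
There are $\delta\in(0,1)$ and $j_0$ with the following property. Let $j$ be an integer with $j_0\leq j\leq\beta/100$, and let $R=\delta\sqrt j$. Suppose that the arc $J=[z-R\sigma,z+R\sigma]$ contains at least $3j$ clusters strictly on each side of $z$, and at most $j^2$ clusters in total. Then $J$ contains a set $S$ of at least $cR^2$ clusters, at mutual distances at least $\sigma/R$, such that
\[
\Hcl(u)\geq\tfrac12\beta e^{-1200R^2}\|u\|^2\qquad\text{for all $u$ supported on $S$.}
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
By Lemma~\ref{lem:global} we may assume $m<C_1(1+\beta)$. If $\beta<\beta_0$, then $m$ is bounded and the claim is trivial for small $c$. So assume $\beta\geq\beta_0$, which gives $m\leq2C_1\beta$.

Put $A=200C_1$ and fix an integer $j_1\geq\max\{j_0,9A,4/\delta^2\}$. Let $N(x,j)$ be the number of clusters within distance $\frac12\delta\sigma\sqrt j$ of $x$. A cluster $x$ is \emph{crowded} if $N(x,j)\geq Aj$ for some integer $j\geq j_1$. In that case, let $j_x$ be the largest such integer and let $R_x=\delta\sqrt{j_x}\geq2$. Note that $j_x\leq m/A\leq\beta/100$.

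\medskip\noindent
\emph{Case 1: at least $m/2$ clusters are not crowded.} An arc of length $\sigma$ contains fewer than $Aj_1$ of them. We can thus select at least $cm$ of them at mutual distances at least $(2R_0+10)\sigma$. Lemma~\ref{lem:sparse} turns these into as many clusters at mutual distances at least $10\sigma$, each of which is soft or is an endpoint of a wide gap.

If at least half of them are such endpoints, Lemma~\ref{lem:tests}(b) concludes. Otherwise, let $S$ be the soft ones. The matrix of $\Hcl$ on $S$ has diagonal entries at least $\beta/20$. By Lemma~\ref{lem:kernel}(a), the absolute values of the other entries in a row sum to at most $4\beta\sum_{i\geq1}(1+100i^2)e^{-20i^2}<\beta/20$. Now apply Lemma~\ref{lem:tests}(a).

\medskip\noindent
\emph{Case 2: at least $m/2$ clusters are crowded.} For a crowded $x$, let $z$ be a median of the clusters counted by $N(x,j_x)$. The arc of radius $R_x\sigma$ about $z$ contains all of those, hence at least $3j_x$ clusters on each side of $z$. It lies within distance $\frac32R_x\sigma$ of $x$, so it contains at most $N(x,9j_x)<9Aj_x\leq j_x^2$ clusters. Let $S_x$ be the set provided by Lemma~\ref{lem:crowded}.

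Let $T\geq12$ be a large integer, fixed below. Select a crowded $x$ with $j_x$ maximal, discard all crowded clusters within distance $\frac12TR_x\sigma$ of it, and repeat until none remain. The step that selects $x$ discards at most $N(x,T^2j_x)<AT^2j_x$ clusters. Thus $\sum j_x\geq m/(2AT^2)$, where the sum runs over the selected clusters.

If $x\neq x'$ are selected, $y\in S_x$ and $y'\in S_{x'}$, then
\begin{equation}\label{eq:sep}
d:=\dist(y,y')/\sigma\geq(T/2-3)\max\{R_x,R_{x'}\}\geq\tfrac T4\max\{R_x,R_{x'}\}.
\end{equation}
In particular the selected sets $S_x$ are disjoint, and their union $S$ has at least $cm/T^2$ elements.

Rescale the coordinates on each $S_x$ by setting $v_y=(\frac12\beta e^{-1200R_x^2})^{1/2}u_y$. In these coordinates, each diagonal block of $\Hcl$ dominates the identity. By Lemma~\ref{lem:kernel}(a) and \eqref{eq:sep}, an entry between different blocks has absolute value at most
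\[
4(1+d^2)\exp\!\big(-d^2/5+19200\,d^2/T^2\big)\leq4(1+d^2)e^{-d^2/10},
\]
provided $T$ is large. Fix $y$ and $D\geq1$. By \eqref{eq:sep}, the points of other blocks within distance $D\sigma$ of $y$ belong to blocks with $R_{x'}\leq D$. They are therefore at mutual distances at least $\sigma/D$, so there are at most $2D^2+1$ of them. The entries of row $y$ outside its block thus have absolute sum at most
\[
\sum_{D\in\mathbb N,\ D\geq T/4}4(2D^2+1)(1+D^2)e^{-(D-1)^2/10}.
\]
Fix $T$ so that this is less than one. Then $\Hcl$ is positive definite on $S$, and Lemma~\ref{lem:tests}(a) concludes.
\end{proof}

\section{Saddles with few unstable directions: Theorem~\ref{thm:half}}\label{sec:half}

Let $a=\pi/k$. For $i=0,\ldots,k-1$, we place
\begin{equation}\label{eq:config}
\text{$Q$ points at }(2i+1)a,\qquad\text{and one point at each of }\ 2ia-s,\ \ 2ia,\ \ 2ia+s .
\end{equation}
Large clusters thus alternate with tight \emph{triples} of singletons.

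Here is an outline of the proof. We tune $s$ so that the pull of a large cluster on the nearest singleton balances the cohesion of the triple. In the first expression of \eqref{eq:hess}, such a pair carries a large positive weight. The weights inside a triple are negative, and all other weights between distinct clusters are negligible. There are $2k$ large positive weights. If each large cluster moves together with its two neighbors, they drop out, and this leaves a $2k$-dimensional space on which $H\leq0$.

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Let $L=a/\sigma=\pi\sqrt\beta/k$. We must prove the claims for $L$ above an absolute constant. All estimates below are for $L\to\infty$ (which forces $\beta\to\infty$), uniformly in $k\geq2$ and $s\in[\sigma/8,\sigma/4]$. The symbol $\asymp$ denotes equality up to positive absolute factors.

\medskip\noindent
\emph{Three estimates.} Since $a\leq\pi/2$, we have $L/\pi\leq\sqrt\beta\sin\theta\leq L$ for $\theta\in[a/2,a]$. Integrating $(\log K)'=-\beta\sin\theta$ gives
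\begin{align}\label{eq:steep}
K(a)\leq e^{-L/(8\pi)}K(a-s), && K(a-\sigma/8)\leq e^{-L/(8\pi)}K(a-\sigma/4).
\end{align}
Next, $1-\cos2a=2(1-\cos a)(1+\cos a)\geq2(1-\cos a)$, so
\begin{equation}\label{eq:double}
K(2a)\leq K(a)^2 .
\end{equation}
Finally, an arc of length $a$ contains a bounded number of the positions \eqref{eq:config}. Fix any $x$ and any $D\in[a/2,2a]$, and group the positions $y$ with $d_y:=\dist(x,y)\geq D$ according to $\lfloor(d_y-D)/a\rfloor$. Lemma~\ref{lem:kernel}(a) yields
\begin{equation}\label{eq:tail}
\sum_{y:\,d_y\geq D}\Big(\frac{d_y}a\Big)^2\big(\sigma|K'(d_y)|+\sigma^2|K''(d_y)|\big)\leq CL^2K(D)\sum_{i\geq0}(i+3)^4e^{-L^2i^2/5}\leq CL^2K(D).
\end{equation}

\medskip\noindent
\emph{Criticality.} The large clusters and the middle singletons lie on axes of symmetry, so $U'$ vanishes there. The outer singletons form a single orbit of the symmetry group. The only equation to solve is therefore $U'(s)=0$.

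Write $\sigma U'(s)=QW(s)-Y(s)$, where $QW$ comes from the large clusters and $-Y$ from the singletons. Seen from $s$, all clusters other than its own triple and the one at $a$ are at distance at least $a$. With $y=s/\sigma$, estimates \eqref{eq:steep} and \eqref{eq:tail} give
\begin{align*}
W(s)&=\sqrt\beta\sin(a-s)K(a-s)+O(L^2K(a))\asymp LK(a-s),\\
Y(s)&=ye^{-y^2/2}+2ye^{-2y^2}+o(1)\asymp1 .
\end{align*}
The continuous function $Y/W$ tends to infinity with $L$. By \eqref{eq:steep}, so does the ratio of its values at $\sigma/8$ and at $\sigma/4$. Hence it takes an integer value $Q\geq2$ at some $s\in[\sigma/8,\sigma/4]$. Fix this pair $(s,Q)$. The configuration is then critical, and
\begin{align}\label{eq:Q}
QK(a-s)\asymp1/L, && QK(a)\leq e^{-L/(8\pi)}, && Q^2K(2a)\leq e^{-L/(4\pi)},
\end{align}
by \eqref{eq:steep} and \eqref{eq:double}. Since $K(a)\geq e^{-L^2/2}$, we also get $Q\leq e^{L^2/2}\leq e^{5\beta/k^2}$.

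\medskip\noindent
\emph{Positive directions.} Points outside the triple contribute positively to $U''(s)$. So
\[
\sigma^2U''(s)\geq Q\big(\beta\sin^2(a-s)-1\big)K(a-s)-3\geq cL-3>0 .
\]
Lemma~\ref{lem:tests}(a), applied to the outer singletons, gives $\sig(X)\geq2k$.

\medskip\noindent
\emph{Negative directions.} At a large cluster, \eqref{eq:tail} and \eqref{eq:Q} give $\sigma^2U''(a)=-Q+o(1)<0$.

Divide the points into $2k$ \emph{blocks}, indexed by $p\in\mathbb Z/2k\mathbb Z$. For $p$ even, block $p$ is the singleton at $pa$. For $p$ odd, it is the large cluster at $pa$ together with the two singletons at $pa\pm(a-s)$. Let $\alpha$ take the value $z_p$ on block $p$, and put $\mathcal E=\sum_p(z_{p+1}-z_p)^2$.

We evaluate $\sigma^2H(\alpha)$ with the first expression in \eqref{eq:hess}. Pairs within a block contribute nothing. Since $\sigma^2K''(s)\leq-1/2$ and $K''(2s)<0$, the pairs within triples contribute at most $-\mathcal E/2$. Each remaining pair of clusters is of one of three kinds:
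\begin{itemize}
\item two singletons, at distance at least $a$;
\item a singleton and a large cluster, at distance at least $a$;
\item two large clusters, at distance at least $2a$.
\end{itemize}
Suppose such a pair is at distance $d$ and joins blocks whose indices are at cyclic distance $h$. Block $p$ lies within distance $a$ of $pa$, so $h\leq2+d/a\leq3d/a$. By Cauchy--Schwarz, $\sum_p(z_{p+h}-z_p)^2\leq h^2\mathcal E$. Now sum over the orbits of pairs under rotation by $2a$, and apply \eqref{eq:tail} at each of the four clusters of one period. The remaining pairs contribute at most
\[
CL^2\big(K(a)+QK(a)+Q^2K(2a)\big)\,\mathcal E=o(1)\,\mathcal E,
\]
by \eqref{eq:Q}. Hence $\sigma^2H(\alpha)\leq-\mathcal E/4$, which is negative unless $\alpha$ is constant.

Lemma~\ref{lem:tests}(c) now provides $n-2k-1$ negative eigenvalues. With the $2k$ positive ones and the zero eigenvalue of rotation, all $n$ eigenvalues are accounted for.
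\end{proof}

For the explicit example we omit the middle singletons, which shortens the computation.

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Let $\beta=16$ and $a=\pi/3$. For $i=0,1,2$, place $200$ points at $(2i+1)a$ and one point at each of $2ia\pm s$, where $s\in[0.067,0.07]$. Put $g=-K'/\beta$ and $\kappa=K''/\beta$. Distances between clusters other than $2s$ and $a\pm s$ exceed $1.95$. At such distances, $K<4\cdot10^{-10}$ and $0<\kappa<7\cdot10^{-9}$. Thus, with an error below $10^{-7}$,
\[
U'(s)/\beta\approx200\big(g(a-s)-g(a+s)\big)-g(2s).
\]
To four decimals, the right-hand side is $0.1150-0.1157$ at $s=0.067$, and $0.1213-0.1193$ at $s=0.07$. Some $s$ in between therefore gives a critical configuration.

The derivative $\kappa'(\theta)=\sin\theta\,(1+48\cos\theta-256\sin^2\theta)K(\theta)$ is positive on $(0,0.14]$ and negative on $[a-0.07,a+0.07]$. Evaluating at the two extreme values of $s$ gives
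\begin{align*}
1.74\leq200\kappa(a-s)\leq1.82, && 0.31\leq200\kappa(a+s)\leq0.33, && -1\leq\kappa(2s)\leq-0.58 .
\end{align*}
At the six singletons, $U''/\beta\geq1.74+0.31-2>0$, so $\sig(X)\geq6$. At the large clusters, $U''/\beta<-199$.

Let $\alpha$ take three arbitrary values on the large clusters. Write its values at $(2i\pm1)a$ as $w_i\pm v_i$, and give the singletons at $2ia\pm s$ the values $w_i\pm\frac32v_i$. The pairs at distances $2s$ and $a\pm s$ contribute to $H(\alpha)/\beta$ at most
\[
\Big(2\cdot1.82\cdot\tfrac14+2\cdot0.33\cdot\tfrac{25}4-0.58\cdot9\Big)\sum_iv_i^2=-0.185\sum_iv_i^2 .
\]
Any two entries of $\alpha$ differ by at most $3\max_i|v_i|$. So the other pairs contribute at most $\binom{606}2\cdot7\cdot10^{-9}\cdot9\max_iv_i^2\leq0.02\sum_iv_i^2$. Lemma~\ref{lem:tests}(c) with $p=3$ gives $\sig(X)\leq6$.
\end{proof}

\section{Conclusions and perspectives}

Several questions about \eqref{eq:P} remain.

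\begin{itemize}
\item (\textbf{The best constant}) Is $\sig(X)\geq\lfloor m/2\rfloor$ for every critical configuration? By Lemma~\ref{lem:tests}(a), it would be enough to show that $\sig(X)+1$ is at least the number of clusters at which $U''<0$.

\item (\textbf{Few clusters}) Theorem~\ref{thm:half} refutes \eqref{eq:question} with $m=8$. What are the least $m$ and the least $n$ for which it fails?

\item (\textbf{Equal sizes}) Does \eqref{eq:question} hold when all clusters have the same size? Our examples do not bear on another question of \citet{crmb}, namely whether the regular $n$-gon is the only critical configuration of distinct points.

\item (\textbf{Dynamics}) The saddles of Theorem~\ref{thm:half} are nondegenerate modulo rotation, so the stable manifolds of their orbits have codimension $m/2$. Do typical trajectories pass near saddles of this kind?
\end{itemize}

\appendix

\section{A soft cluster or a wide gap nearby: Lemma~\ref{lem:sparse}}\label{app:sparse}

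\citet{pry} sum an identity over all gaps of the circle. We sum the same identity with weights that decay slightly faster than the cluster sizes can grow.

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Put the given cluster at $0$ and measure positions in units of $\sigma$. Write $\tilde K(y)=K(\sigma y)$ and $\tilde U(y)=U(\sigma y)$. We choose $R_0$ large, and then $\beta_0\geq R_0^2$ large. Suppose the claim fails. Then every cluster $x\in[-R_0,R_0]$ satisfies $\tilde U''(x)<-0.95q_x$, and both gaps adjacent to it have length at most $1$.

\medskip\noindent
\emph{Growth of the sizes.} Since $(\log\tilde K)''\geq-1$ and sums of log-convex functions are log-convex, $(\log\tilde U)''\geq-1$. As $\tilde U'$ vanishes at clusters, the values of $\log\tilde U$ at the two ends of a gap of length $g$ differ by at most $g^2/2$. Hence $\tilde U(x)\leq e^{|x|/2}\tilde U(0)$ for clusters $x\in[-R_0,R_0]$. Because $\tilde K(1)\geq1/2$, a unit interval containing such a cluster $x$ has mass at most $2e^{|x|/2}\tilde U(0)$. On the other hand, $[-2,2]$ has mass at least $\tilde U(0)/4$ by Lemma~\ref{lem:kernel}(c).

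Let $\gamma=0.51$ and $\omega(y)=\min\{1,e^{-\gamma(|y|-1)}\}$. The bounds just obtained give
\begin{align}\label{eq:inout}
\Sigma_{\mathrm{in}}:=\sum_{|x|\leq R_0-4}\omega(x)q_x\geq c\,\tilde U(0), && \Sigma_{\mathrm{out}}:=\sum_{R_0-4<|x|\leq R_0}\omega(x)q_x\leq Ce^{-R_0/100}\,\tilde U(0).
\end{align}

\medskip\noindent
\emph{The fourth derivative.} Let $h=\max\{-\tilde K^{(4)},0\}$, an even function on the rescaled circle. With $w=\beta\sin^2(\sigma y)$ and $v=\cos(\sigma y)$,
\[
\tilde K^{(4)}(y)=\big(w^2-6wv+3v^2+(v-4w)/\beta\big)\tilde K(y).
\]
For large $\beta$, this is positive if $w\geq7$. If $w<7$ then $v$ is close to $\pm1$, and the expression is positive when $v$ is close to $-1$. So $h$ is supported in a bounded interval, on which $\tilde K^{(4)}$ converges uniformly to $(y^4-6y^2+3)e^{-y^2/2}$. The limit is negative exactly for $y_-<|y|<y_+$, where $y_\pm=(3\pm\sqrt6)^{1/2}$ and $y_+=2.334\ldots$. Its negative part has integral
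\[
2\sqrt6\,\big(y_-e^{-y_-^2/2}+y_+e^{-y_+^2/2}\big)<3.511 .
\]
Thus, for $\beta\geq\beta_0$, the function $h$ is supported in $[-2.34,2.34]$ and $\int h\leq3.52$.

The weight $\omega$ is a minimum of three exponentials with rates in $[-\gamma,\gamma]$. Hence $\omega(t+y)+\omega(t-y)\leq2\cosh(\gamma y)\omega(t)$, and
\begin{equation}\label{eq:conv}
\int h(y-t)\omega(y)\dd y\leq3.52\cosh(2.34\gamma)\,\omega(t)\leq6.35\,\omega(t).
\end{equation}

\medskip\noindent
\emph{Summing over gaps.} Consider a gap $[x,x']$ with an endpoint in $[-R_0+4,R_0-4]$. Let $\xi$ be its midpoint and $\psi(y)=(y-x)(x'-y)/(x'-x)$. Two integrations by parts and $\tilde U'(x)=\tilde U'(x')=0$ give $\tilde U''(x)+\tilde U''(x')=\int_x^{x'}\psi\,\tilde U^{(4)}$. Moreover, with $z=|y-\xi|$,
\[
\omega(\xi)\psi(y)\leq\big(\tfrac14-z^2\big)e^{\gamma z}\omega(y)\leq\tfrac14e^{\gamma^2/16}\omega(y)\leq0.255\,\omega(y).
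\]
Therefore
\[
0.95\,\omega(\xi)(q_x+q_{x'})\leq0.255\sum_tq_t\int_x^{x'}h(y-t)\omega(y)\dd y,
\]
where only clusters $t\in[-R_0,R_0]$ contribute.

Sum this over all such gaps. Of the two midpoints adjacent to a cluster $x$, one has weight at least $\omega(x)$ and the other at least $e^{-\gamma/2}\omega(x)$. We have $0.95(1+e^{-\gamma/2})>1.68$ and $0.255\cdot6.35<1.62$. So \eqref{eq:conv} yields
\[
1.68\,\Sigma_{\mathrm{in}}\leq1.62\,(\Sigma_{\mathrm{in}}+\Sigma_{\mathrm{out}}).
\]
This contradicts \eqref{eq:inout} when $R_0$ is large.
\end{proof}

\section{Crowded arcs: Lemma~\ref{lem:crowded}}\label{app:crowded}

\subsection{The kernel as a Laplace transform}

For complex $\theta$ with $|\operatorname{Re}\theta|<\pi/2$, we have
\begin{align}\label{eq:factor}
K(\theta-t)=K(\theta)E_t(\sin\theta), && E_t(w)=\exp\!\big(\beta w\sin t-\beta(1-\cos t)\sqrt{1-w^2}\big).
\end{align}
For each $t$ there is a real random variable $Z_t$ such that
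\begin{align}\label{eq:laplace}
E_t(w)=K(t)\,\E\,e^{wZ_t}\quad\text{for }|\operatorname{Re}w|<1, && \E Z_t=\beta\sin t .
\end{align}
Indeed, for $\lambda\geq0$ there is a random variable $T\geq0$, stable of index $1/2$, with $\E e^{-zT}=e^{-\lambda\sqrt z}$ for $\operatorname{Re}z\geq0$. If $\mathcal N$ is an independent standard Gaussian, then $e^{-\lambda\sqrt{1-w^2}}=\E[e^{-T}e^{w\sqrt{2T}\mathcal N}]$. So $E_t$ is the Laplace transform of a positive measure, and its mass and mean are read off at $w=0$. (For $t\neq0$, the law of $Z_t$ is the classical normal-inverse Gaussian law.)

Consequently, any positive combination $F$ of the functions $E_t$ is log-convex on $(-1,1)$, and its even derivatives are nonnegative and convex there. H\"older's inequality gives
\begin{equation}\label{eq:holder}
|F^{(\ell)}|\leq F^{1-\ell/(2j)}\big(F^{(2j)}\big)^{\ell/(2j)}\qquad\text{for }0\leq\ell\leq2j .
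\end{equation}

\subsection{Many critical points make the potential flat}

Distant heavy clusters can make $U$ grow very fast, so $U$ need not be bounded in a useful way near an arc containing many critical points. The next lemma separates off their contribution, which is convex.

\begin{lemma}\label{lem:flat}
The following holds if $\delta>0$ is below a small absolute constant and the integer $j$ is above a large one. Let $j\leq\beta/100$, $\rho=\sigma\sqrt j$ and $r=\delta\rho$. Suppose $U'$ has at least $3j$ zeros in each of $[-r,0)$ and $(0,r]$. Then $\mu=\mu_0+\mu_1$ for nonnegative measures $\mu_0\neq0$ and $\mu_1$ whose potentials satisfy
\begin{align*}
U_1''\geq0\ \text{ on }[-r,r], && |U_0(\theta)-U_0(0)|\leq e^{-j/2}U_0(0)\ \text{ for complex }|\theta|\leq4r .
\end{align*}
\end{lemma}

\begin{proof}
Scale $\mu$ so that $U(0)=1$, and let $F=\int E_t\dd\mu(t)$, so $F(0)=1$. Define $b(w)=\beta w/\sqrt{1-w^2}$ and $\mathcal Dg=g'-bg$. By \eqref{eq:factor},
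\begin{equation}\label{eq:DF}
U'(\theta)=K(\theta)\cos\theta\,(\mathcal DF)(\sin\theta).
\end{equation}
So we can fix $3j$ zeros of $\mathcal DF$ in each of $[-r,0)$ and $(0,r]$.

Put $\Lambda=12\beta\rho=12j/\rho$. Since $\rho\leq1/10$, we have $|b|\leq3\beta\rho$ on the disk $|w|\leq2\rho$. Hence $|b^{(i)}|\leq3\beta\rho\,i!\,\rho^{-i}$ on $[-r,r]$. For $w\in[-r,r]$, $\lambda\geq\Lambda$ and $\ell\leq2j$, Leibniz's rule then gives the implication
\begin{equation}\label{eq:leibniz}
|g^{(i)}(w)|\leq M\lambda^i\ \text{ for all }i\leq\ell\quad\Longrightarrow\quad|(bg)^{(\ell)}(w)|\leq3\beta\rho M\lambda^\ell\sum_{i\geq0}\Big(\frac{2j}{\rho\lambda}\Big)^i\leq\tfrac12M\lambda^{\ell+1}.
\end{equation}

\medskip\noindent
\emph{Step 1: derivatives of $F$.} At a zero of $\mathcal DF$ we have $(\log F)'=b$. As $\log F$ is convex, $|(\log F)'|\leq3\beta\rho$ between the two extreme zeros. Thus $F\leq M:=e^{3\delta j}$ there.

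Apply Rolle's theorem to the $2j$ leftmost zeros and to the $2j$ rightmost ones. This gives zeros $\xi_-,\xi_+$ of $(\mathcal DF)^{(2j-1)}$ such that $I=[\xi_-,\xi_+]$ contains $0$ and the $2j$ middle zeros. At $\xi_\pm$, let $\lambda=(F^{(2j)}/F)^{1/(2j)}$. If $\lambda\geq\Lambda$, then \eqref{eq:holder} and \eqref{eq:leibniz} give $F\lambda^{2j}=(bF)^{(2j-1)}\leq\frac12F\lambda^{2j}$, which is absurd. Hence $F^{(2j)}\leq M\Lambda^{2j}$ at both ends of $I$, and on all of $I$ by convexity. Using \eqref{eq:holder} and \eqref{eq:leibniz} once more, we get $|(\mathcal DF)^{(2j-1)}|\leq2M\Lambda^{2j}$ on $I$.

\medskip\noindent
\emph{Step 2: Taylor coefficients of $\mathcal DF$.} Let $\ell<j$ and $p=2j-1-\ell\geq j$. The function $(\mathcal DF)^{(\ell)}$ has at least $p$ zeros in $I$. The remainder formula for Lagrange interpolation at these zeros gives
\[
|(\mathcal DF)^{(\ell)}(0)|\leq2M\Lambda^{2j}\frac{r^p}{p!}\leq2M\Lambda^{\ell+1}(12e\delta)^p\leq2M\Lambda^{\ell+1}e^{-j}.
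\]

\medskip\noindent
\emph{Step 3: truncation.} Let $\mu_1$ be the restriction of $\mu$ to $\{t:\beta|\sin t|>e\Lambda\}$, and let $\mu_0=\mu-\mu_1$. Write $F=F_0+F_1$ accordingly. For $t$ in that set and $\theta\in[-r,r]$, we have $|\sin(\theta-t)|\geq12e\rho-r\geq\sigma$. By \eqref{eq:Kder}, $U_1''(\theta)\geq0$.

For such $t$, \eqref{eq:laplace} and Jensen's inequality give $(E_t^{(2j)}(0)/E_t(0))^{1/(2j)}>e\Lambda$. So \eqref{eq:holder} implies $|E_t^{(\ell)}(0)|\leq E_t^{(2j)}(0)(e\Lambda)^{\ell-2j}$. Integrating and using Step~1, we find $|F_1^{(\ell)}(0)|\leq M\Lambda^\ell e^{-j}$ for $\ell\leq j$. In particular $U_0(0)=F_0(0)\geq1/2$. With \eqref{eq:leibniz} and Step~2, we obtain
\begin{equation}\label{eq:taylor}
|(\mathcal DF_0)^{(\ell)}(0)|\leq4M\Lambda^{\ell+1}e^{-j}\qquad\text{for }\ell<j .
\end{equation}

\medskip\noindent
\emph{Step 4: flatness.} For complex $|w|\leq2\rho$ and $t$ in the support of $\mu_0$,
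\[
|E_t(w)|\leq K(t)\exp\!\big(e\Lambda|w|+2\beta|w|^2\big)\leq K(t)e^{74j}.
\]
So $|F_0|\leq e^{74j}$ on that disk, and Cauchy's estimate gives $|\mathcal DF_0|\leq\Lambda e^{74j}$ for $|w|\leq\rho$. Use this for the Taylor coefficients of $\mathcal DF_0$ of order at least $j$, and \eqref{eq:taylor} for the others. For $|w|\leq5r$ and small $\delta$,
\[
|\mathcal DF_0(w)|\leq4M\Lambda e^{-j}e^{60\delta j}+2\Lambda e^{74j}(5\delta)^j\leq6\Lambda e^{-0.9j}.
\]
If $|\theta|\leq4r$, then $|\sin\theta|\leq5r$, $|\cos\theta|\leq2$ and $|K(\theta)|\leq e^{16\delta^2j}$. Identity \eqref{eq:DF} for $\mu_0$ gives $|U_0'(\theta)|\leq12\Lambda e^{-0.8j}$. Therefore $|U_0(\theta)-U_0(0)|\leq576\,\delta je^{-0.8j}\leq\frac12e^{-j/2}$.
\end{proof}

\subsection{From flatness to unstable directions}

We need an Ingham-type lower bound for $G$.

\begin{lemma}\label{lem:gram}
Let $\beta,R\geq1$. If $u$ is supported on points at mutual distances at least $\eta=\sigma/R$, then $G(u)\geq\beta e^{-1200R^2}\|u\|^2$.
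\end{lemma}

\begin{proof}
Let $N=\lceil9/\eta\rceil$, so that $9\sqrt\beta\leq N\leq10R\sqrt\beta$. The Fej\'er kernel $\sum_{|\ell|<N}(1-|\ell|/N)e^{\ii\ell\theta}$ equals $N$ at $0$, and it is at most $\pi^2/(N\theta^2)$ for $0<|\theta|\leq\pi$. Its matrix on the support of $u$ thus has off-diagonal row sums at most $\pi^4/(3N\eta^2)\leq N/2$. Testing that matrix on the vector $(u_xe^{-2\ii Nx})$ gives $\sum_{N<\ell<3N}|\hat u(\ell)|^2\geq\frac N2\|u\|^2$.

We use two standard facts about Bessel functions: $\hat K_\ell$ decreases with $\ell\geq0$, and $\hat K_{\ell-1}-\hat K_{\ell+1}=(2\ell/\beta)\hat K_\ell$. They imply $\hat K_{\ell-1}\leq e^{2\ell/\beta}\hat K_\ell$. Also $\hat K_0\geq\sigma/6$, because $K\geq e^{-1/2}$ on $[-\sigma,\sigma]$. Hence $\hat K_{3N}\geq\frac\sigma6e^{-3N(3N+1)/\beta}\geq\frac\sigma6e^{-1200R^2}$. The claim follows from $G(u)\geq\frac12N^3\hat K_{3N}\|u\|^2$.
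\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crowded}]
Fix $\delta$ small enough for Lemma~\ref{lem:flat} and such that $1200\delta^2\leq1/4$. Take $j_0$ large, and in particular such that $R\geq5$. Assume $z=0$ and apply Lemma~\ref{lem:flat}, in which $r=R\sigma$. Scaling $\mu$ does not change the ratios $U''(x)/q_x$, so we may assume $U_0(0)=1$. Cauchy's estimate gives
\begin{equation}\label{eq:smallcurv}
|U_0''|\leq\beta e^{-j/2}\quad\text{and hence}\quad U''\geq-\beta e^{-j/2}\qquad\text{on }J=[-r,r].
\end{equation}
Since $U_0\geq1/2$ on $J$, Lemma~\ref{lem:kernel}(c) shows that each closed arc of length $4\sigma$ in $J$ has $\mu_0$-mass at least $1/8$. Thus $\mu_0(J)\geq cR$.

Next we show that this mass is spread out at the scale $\eta=\sigma/R=1/(\beta r)$, following the proof of Esseen's concentration inequality. Let $x\in J$, $v\in[-r,r]$ and $\theta=\ii\operatorname{arsinh}v$. Then $\sin\theta=\ii v$ and $|x+\theta|\leq2r$. By \eqref{eq:factor} and Lemma~\ref{lem:flat},
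\[
\Big|\int E_{t-x}(\ii v)\dd\mu_0(t)\Big|=\frac{|U_0(x+\theta)|}{K(\theta)}\leq2e^{-\beta(\sqrt{1+v^2}-1)}\leq2e^{-\beta v^2/3}.
\]
Define $\Psi(t)=\frac1r\int_{-r}^r(1-|v|/r)E_t(\ii v)\dd v$. Integrating the last bound gives $\int\Psi(t-x)\dd\mu_0(t)\leq C/R$. The triangle function has a nonnegative Fourier transform, so \eqref{eq:laplace} shows that $\Psi\geq0$. For $|t|\leq\eta$ and $|v|\leq r$, the number $E_t(\ii v)$ has modulus at least $1/e$ and argument in $[-1,1]$. Hence $\Psi(t)\geq\cos(1)/e$ for $|t|\leq\eta$. We conclude that
\[
\mu_0([x-\eta,x+\eta])\leq C/R\qquad\text{for all }x\in J .
\]

Cut $J$ into at most $3R^2$ consecutive cells of length $\eta$ (the last may be shorter). Each has $\mu_0$-mass at most $C/R$, and the total is at least $cR$. So at least $cR^2$ cells have mass at least $c/R$. As $J$ contains at most $j^2$ clusters, each of these cells contains a cluster $x$ with $q_x\geq c/(Rj^2)$. Pick one such cluster from every second one of these cells. This gives a set $S$ of at least $cR^2$ clusters at mutual distances at least $\eta$.

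For $x\in S$, \eqref{eq:smallcurv} yields
\[
\frac{U''(x)}{q_x}\geq-CRj^2\beta e^{-j/2}\geq-\tfrac12\beta e^{-j/4}\geq-\tfrac12\beta e^{-1200R^2},
\]
provided $j_0$ is large. Adding the bound of Lemma~\ref{lem:gram} completes the proof.
\end{proof}

\end{document}
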